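\documentclass[10pt]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\title{Extremal Moments of the Surprise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Among distributions on a finite alphabet with a given Shannon entropy, a mixture of a unit mass and the uniform distribution maximizes $\mathbb{E}\,P_X(X)^t$ for every $t\geqslant -1$. This is the main theorem of Skorski's \emph{Entropy of Independent Experiments, Revisited} (2017).

We prove it, with uniqueness up to relabeling for $t\neq -1,0$, by comparing any other feasible distribution with the mixture directly:
\begin{enumerate}[(a)]
\item Gibbs' inequality shows that the mixture has the larger top weight;
\item one chord of the exponential function gives an inequality for each weight, and these inequalities add up to the theorem.
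\end{enumerate}

The proof takes half a page. It uses no compactness, optimality conditions or deformation of distributions, and zero weights need no separate treatment.
\end{abstract}

\section{Introduction}

The \emph{surprise} of a random variable $X$ on a finite alphabet is $Z=\log\frac{1}{P_X(X)}$, and its mean is the Shannon entropy $H(X)$. For independent $X_1,\ldots,X_n$ on a fixed alphabet, the total surprise concentrates around the total entropy. The rate of concentration determines how much smooth min-entropy one can claim for such a source. It is usually estimated through the exponential moments
\begin{align}\label{eq:mgf}
M_t(X)=\mathbb{E}\exp\big(t(H(X)-Z)\big).
\end{align}
Indeed, for $t>0$ Markov's inequality gives
\begin{align*}
\Pr\Big[\sum_{j=1}^n \big(H(X_j)-Z_j\big)\geqslant n\delta\Big]\leqslant \mathrm{e}^{-tn\delta}\prod_{j=1}^n M_t(X_j),
\end{align*}
and negative $t$ controls the other tail. If we know only the entropy of each sample, we face the following question.
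\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{(Problem)} Which distribution on $N$ symbols with Shannon entropy $k$ makes $M_t$ largest?}}
\end{center}
The answer, given in \cite[Theorem 1]{Sko17}, has one heavy symbol and $N-1$ equally light ones. Our contribution is a simpler proof of this fact.

\subsection{Related works and our results}

\subsubsection{Related works}

Skorski \cite{Sko17} treats the problem as a non-convex program. After a constraint qualification is checked, first-order conditions leave two possible non-zero weights. Second-order conditions and Schur convexity are then used to find their multiplicities, and a further optimization to exclude zero weights.

For $t>-1$ the problem amounts to maximizing $\sum_x P_X(x)^{1+t}$, and in this form it was solved earlier. Harremo\"es and Tops\o e \cite{HT01} settled the case $t=1$. Harremo\"es \cite{Har09} extended their topological method to Renyi entropies of all positive orders. Berry and Sanders \cite[Theorem 1]{BS03} compare two general entropy measures. They solve the problem for three weights, by differentiating along the feasible curve and classifying its endpoints, and apply the result to every triple of weights of a maximizer. C\^irtoaje's equal variable method \cite{Cir07} is a close relative. Sakai and Iwata \cite[Lemma 6]{SI16} move the distribution along paths of constant entropy. The papers \cite{HT01,Har09,BS03,SI16} also determine the minimum, which we do not discuss.

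Recently Shvets \cite[Lemma 4.2]{Shv26} gave a concise argument by first- and second-order conditions for a related problem. There the constraint is a second moment, and zero weights are excluded because they make the minimized objective infinite.

\subsubsection{Our results and techniques in a nutshell}

All these arguments study how the objective changes under small perturbations, and then pass from local information to a global statement (see Table~\ref{tab:comparison}). We need neither stage. Given the claimed maximizer $q$ and a competitor $p$, we write down a function $g$ of one variable such that $g(p_i)\leqslant g(q_i)$ for \emph{every} $i$. Up to terms fixed by the constraints, $\sum_i g(p_i)$ is a positive multiple of the objective, so summing over $i$ ends the proof.

\begin{table}
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{0.72\textwidth}|}
\hline
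reference & technique\\
\hline
\cite{Har09} & generalized Vandermonde determinants, oriented boundaries of simplices\\
\hline
\cite{BS03} & reduction to three weights, implicit differentiation, case analysis of endpoints\\
\hline
\cite{SI16} & paths of constant entropy, implicit differentiation\\
\hline
\cite{Sko17} & first- and second-order conditions, Schur convexity, optimization over the support\\
\hline
this paper & Gibbs' inequality, one chord of $\mathrm{e}^{ts}$\\
\hline
\end{tabular}
\medskip
\caption{Ways of identifying the maximizer.}
\label{tab:comparison}
\end{table}

\subsubsection{Our results in detail}

Logarithms are natural, and we identify a random variable with its probability vector.

\begin{theorem}[Largest exponential moments of the surprise]\label{thm:main}
Let $N\geqslant 2$ and $0<k<\log N$. There is exactly one $\theta\in\left(\frac1N,1\right)$ such that
\begin{align}\label{eq:q}
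q=(\theta,\eta,\ldots,\eta),\qquad \eta=\frac{1-\theta}{N-1},
\end{align}
has entropy $k$. For every $t\geqslant -1$ and every probability vector $p\in\mathbb{R}^N$ with $H(p)=k$,
\begin{align*}
M_t(p)\leqslant M_t(q).
\end{align*}
If $t\neq -1,0$, equality holds only when $p$ is a permutation of $q$.
\end{theorem}

The exceptions belong to the problem itself. For $t=0$ every feasible vector is optimal, and for $t=-1$ every feasible vector with full support is. For $k=0$ or $k=\log N$ the only feasible vector, up to permutation, is \eqref{eq:q} with $\theta=1$ or $\theta=\frac1N$ respectively.

\begin{remark}[Intuitions]
Let $p_1$ be the largest weight of $p$. To get from $p$ to $q$, this weight has to rise to $\theta$, and the others, which lie in $[0,p_1]$, have to gather at $\eta$. None of these moves decreases a function that rises until $\eta$, falls until $p_1$, and then rises again (Figure~\ref{fig:g}). The two constraints, total mass and entropy, give us two free coefficients, which is enough to put the turning points there.

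The resulting sum $\sum_i g(p_i)$ has the form of a Lagrangian. However, its coefficients depend on the competitor, and $q$ has to beat only that competitor. This is why the duality gap discussed in \cite{Sko17} plays no role.
\end{remark}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.95]
\draw[->] (0,0) -- (7.8,0) node[right] {$u$};
\draw[->] (0,0) -- (0,2.6) node[left] {$g(u)$};
\draw[thick] (0,0) to[out=80,in=180] (1.6,1.8) to[out=0,in=180] (5,0.6) to[out=0,in=235] (7,2.1);
\draw[dashed] (1.6,1.8) -- (1.6,0) node[below] {$\eta$};
\draw[dashed] (5,0.6) -- (5,0) node[below] {$p_1$};
\draw[dashed] (7,2.1) -- (7,0) node[below] {$\theta$};
\draw[->,red,very thick] (0.3,1.45) -- (1.1,2.05);
\draw[->,red,very thick] (3.6,1.5) -- (2.2,2.05);
\draw[->,red,very thick] (5.3,1.0) -- (6.5,2.0);
\end{tikzpicture}
\caption{The shape of $g$ (schematic). Every weight of $p$ that differs from the corresponding weight of $q$ moves uphill.}
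\label{fig:g}
\end{figure}

\begin{remark}[Techniques and their origin]
Both ingredients are classical. The first step is the usual relative-entropy proof of Fano's inequality. Subtracting a chord from a convex function is the device behind the two-crossing criterion of Karlin and Novikoff \cite{KN63}. Melbourne and Palafox-Castillo \cite{MP21} apply that criterion to the counting functions $u\mapsto\#\{i:p_i>u\}$, in order to compare Renyi entropies of log-concave and geometric distributions. Our second step can be read as a termwise form of such a crossing argument. The convexity of $u^t$ in $\log u$ is the hypothesis of \cite{BS03} specialized to our problem, and the corresponding chord inequality is contained in \cite[Lemma 5]{SI16}.

What we add is the observation that, after Fano's bound, the single chord with nodes $\log\eta$ and $\log p_1$ compares all the weights at once. We have not seen this argument elsewhere.
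\end{remark}

\subsubsection{Applications to Renyi entropy}

Taking $t=\alpha-1$ recovers the known sharp bounds on the Renyi entropy $H_\alpha$ in terms of the Shannon entropy \cite{BS03,Har09,SI16}.

\begin{corollary}\label{cor:renyi}
For $p$ and $q$ as in Theorem~\ref{thm:main}, we have $H_\alpha(p)\geqslant H_\alpha(q)$ if $1<\alpha<\infty$, and $H_\alpha(p)\leqslant H_\alpha(q)$ if $0<\alpha<1$. In both cases equality holds only when $p$ is a permutation of $q$.
\end{corollary}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and recalls two textbook facts. Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

For a probability vector $p$ we write $H(p)=-\sum_i p_i\log p_i$, with $0\log 0=0$, and $H_\alpha(p)=\frac{1}{1-\alpha}\log\sum_i p_i^\alpha$. In this notation \eqref{eq:mgf} reads
\begin{align}\label{eq:power}
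M_t(p)=\mathrm{e}^{tH(p)}\sum_{i:\,p_i>0}p_i^{1+t}.
\end{align}

\paragraph{Gibbs' inequality.}
If $p\neq q$ are probability vectors and $q$ has positive entries, then $\sum_i p_i\log\frac{p_i}{q_i}>0$. To see this, sum the inequalities $p_i\log\frac{p_i}{q_i}\geqslant p_i-q_i$. They follow from $\log x\leqslant x-1$ (or are trivial, if $p_i=0$), and are strict unless $p_i=q_i$.

\paragraph{Chords.}
If a line meets the graph of a strictly convex function at $a<b$, then the function is strictly below the line on $(a,b)$ and strictly above it outside $[a,b]$. This is the definition of strict convexity, applied to $a$, $b$ and a third point.

\section{Main Result}\label{sec:main}

\begin{proof}[of Theorem~\ref{thm:main}]
As $\theta$ runs from $\frac1N$ to $1$, the entropy of \eqref{eq:q} goes continuously from $\log N$ to $0$, with derivative $\log\frac{\eta}{\theta}<0$ in the interior. So $\theta$ exists and is unique, and $0<\eta<\frac1N<\theta$.

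We have $M_0(p)=1$, and $M_{-1}(p)$ is $\mathrm{e}^{-k}$ times the size of the support of $p$, so $q$ is optimal for these two values of $t$. Now let $t>-1$, $t\neq0$. Relabel $p$ so that $p_1$ is its largest weight, and suppose that $p\neq q$. By \eqref{eq:power}, we must show that $\sum_i p_i^{1+t}<\sum_i q_i^{1+t}$.

\medskip
\noindent\underline{Step 1: the largest weight.}
Using Gibbs' inequality, then $H(p)=H(q)$, and then $\sum_i(q_i-p_i)=0$, we get
\begin{align*}
0<\sum_i p_i\log\frac{p_i}{q_i}=\sum_i (q_i-p_i)\log q_i=(\theta-p_1)\log\frac{\theta}{\eta}.
\end{align*}
Together with $p_1\geqslant\frac1N$, this gives $\eta<p_1<\theta$.

\medskip
\noindent\underline{Step 2: the chord.}
Let $\lambda s+\mu$ be the line that meets the strictly convex function $\mathrm{e}^{ts}$ at $s=\log\eta$ and $s=\log p_1$. The function
\begin{align*}
g(u)=\frac{u^{1+t}}{1+t}-\lambda(u\log u-u)-\mu u
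\end{align*}
is continuous on $[0,1]$. Its derivative $g'(u)=\mathrm{e}^{t\log u}-(\lambda\log u+\mu)$ is positive on $(0,\eta)$, negative on $(\eta,p_1)$, and positive on $(p_1,1)$. Hence the maximum of $g$ on $[0,p_1]$ is at $\eta$, and $g$ is strictly increasing on $[p_1,1]$. Therefore
\begin{align*}
g(p_1)<g(\theta),\qquad g(p_i)\leqslant g(\eta)\quad\text{for } i=2,\ldots,N.
\end{align*}
Add these inequalities. The terms with $\lambda$ and $\mu$ cancel, because $p$ and $q$ have the same entropy and the same total mass. Multiplying by $1+t>0$ leaves $\sum_i p_i^{1+t}<\sum_i q_i^{1+t}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:renyi}]
By \eqref{eq:power}, $\log M_{\alpha-1}(p)=(\alpha-1)(k-H_\alpha(p))$, and likewise for $q$. Apply Theorem~\ref{thm:main} and divide by $\alpha-1$. \qed
\end{proof}

\section{Conclusion}\label{sec:conc}

On a finite alphabet, the maximizer of $M_t$ at fixed Shannon entropy can be identified, for all $t\geqslant-1$, by a direct comparison of weights. Gibbs' inequality locates the largest weight of a competitor, and one chord then compares the two distributions term by term.

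\end{document}
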